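# Sparsity-depth Tradeoff for Feature Learning in Finite-Width Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $n^{o(1)}$, the sample complexity of exact Bayesian classification in a ReLU network of width $n$ and depth $L$ whose biases keep a fraction $f$ of the neurons active under the Gaussian prior. Let $k=fn$. The inputs are subgaussian of dimension $n^{\Omega(1)}\le d\le k$, and the likelihood allows label flips. The target is computed by a narrow one-hidden-layer teacher but is not close to the sign of a low-degree polynomial. Posterior draws begin to generalize at
$$P_*=\min\big\{\sqrt{dk}\,\gamma^{-(L-1)/2},\ (dk^L)^{1/(L+1)}\big\}$$
examples, where $\gamma=fn^{o(1)}$ is the slope of the kernel map at its fixed point. The depth may be as large as $\exp(n^{o(1)})$ if $f$ stays away from the dense value $1/2$, and is bounded otherwise. At fixed depth, with $n/d$ polynomially large and $f=(d/n)^b$, the sparse network needs polynomially fewer examples than the dense one exactly when $L(1-2b)<1$.

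## 1 Introduction

Whether a network learns better when few neurons respond to each input is an old question. Babadi and Sompolinsky (2014) studied it for a single expansion layer. Chun and Lee (2023) took it to deep networks by deriving the neural network Gaussian process (NNGP) kernel for a prescribed fraction $f$ of active neurons. Their experiments show a tradeoff: sparse activity is best at small depth, and deeper networks need denser activity. The hidden layers of an NNGP do not adapt to the data, and they ask what sparsity does at finite width, where representations are learned.

We answer this question for targets that require learned features, such as a parity of logarithmically many bits or an intersection of two halfspaces. The network has $L$ hidden layers of width $n$, with $k=fn$ active neurons per layer on average under the prior. All weights are drawn from the exact posterior of a label-flip likelihood. In the scaling regime of Section 2.4, the number of examples needed is, up to a factor $n^{o(1)}$, the solution $P_*$ of
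$$\frac Pd\cdot\max\Big\{\gamma,\frac Pk\Big\}^{L-1}\cdot\frac Pk=1. \tag{1}$$
The three factors belong to the first layer, the other hidden layers and the readout. Sparsity acts on them in opposite ways. It lowers $k$, so a neuron that has learned a feature competes with fewer others. It also lowers $\gamma\approx f$, the fraction of a feature's power that survives a layer that has learned nothing.

For a fixed training set, the posterior converges to that of the NNGP as the width grows (Neal, 1996; Lee et al., 2018; Hron et al., 2020). For growing training sets there are exact solutions for linear networks (Hanin and Zlokapa, 2023) and statistical-mechanics theories for nonlinear ones (Pacelli et al., 2023). In one such theory, van Meegen and Sompolinsky (2024) find that a few outlying ReLU neurons carry the task. Buzaglo et al. (2024) and Madhow and Wang (2026) prove upper bounds for random interpolating networks, under uniform priors, by embedding a narrow teacher. Their bounds grow like the width times the depth. We also embed the teacher, but for the present model we obtain $P_*\le k$ at all the depths considered, together with a matching lower bound.

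The closest work is that of Rubin, Davidovich and Ringel (2025). They bound sample complexity through the prior probability of aligning with the target, a reduction that we also use. For deep networks they estimate this probability by heuristic rules, in which specialized neurons create features and lazy layers pass them on, and they leave proofs open. Our first two constructions are rigorous instances of these patterns, and the value $\sqrt{dn}$ that (1) gives for dense networks agrees with the scale of their specialization pattern. Our main task is to prove that no other arrangement of the weights is cheaper, and to find the dependence on $f$ and $L$. We know of no earlier proof of matching bounds in this regime, even for $f=1/2$.

### 1.1 Summary of contributions

Section 2 defines the model and the assumptions. Section 3 states the sample complexity (Theorem 1) and the resulting tradeoff between sparsity and depth (Corollary 2).

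In Section 4 we show that the finite-width Gram matrix of weakly correlated inputs follows the NNGP kernel as a quadratic form, except with a probability exponentially small in the number of inputs (Theorem 3). This gives the lower bound. Three constructions give the upper bound. The longer derivations are in Supp. A–E.

## 2 Sparse Bayesian neural network at finite width

### 2.1 Architecture

Let $Z$ be standard normal and $0<f\le1/2$. Define $\tau\ge0$ by $\Pr(Z>\tau)=f$, and let $\phi(z)=(z-\tau)_+$. For a unit vector $x=x^0\in\mathbb R^d$, set
$$x^l=\frac{\phi(W^lx^{l-1})}{\|\phi(W^lx^{l-1})\|}\in\mathbb R^n\quad(1\le l\le L),\qquad g_W(x)=\operatorname{sign}(w\cdot x^L), \tag{2}$$
with $0/0=0$ and $\operatorname{sign}0=1$.

Chun and Lee set the bias to $\tau$ times the prior standard deviation of the preactivation, which is proportional to the norm of the preceding layer. Such a layer is positively homogeneous, so the normalization in (2) does not change the classifier. For $f=1/2$ we recover the ordinary ReLU network without biases.

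### 2.2 Prior and posterior

Under the prior $\Pi$, the entries of $W=(W^1,\dots,W^L,w)$ are independent standard normals. The training set $S$ consists of $P$ independent inputs from a law $\mu$, labeled by a target $y(x)\in\{\pm1\}$. Fix $\beta>0$. The posterior is
$$d\Pi_S\ \propto\ \exp\big(-\beta\cdot\#\{\text{training mistakes of }g_W\}\big)\,d\Pi .$$
This is Bayes' rule for a model that flips each label with probability $1/(1+e^\beta)$. The actual labels are flipped independently with any fixed probability $p_0<1/(1+e^\beta)$, which may be zero. The generalization error is
$$E_g=\mathbb E_S\,\mathbb E_{W\sim\Pi_S}\operatorname{err}(W),\qquad \operatorname{err}(W)=\mu\{g_W\ne y\}.$$

### 2.3 Infinite-width kernel

Let $m=\mathbb E\phi(Z)^2$. For standard normals $U,V$ with correlation $c$, let $F(c)=\mathbb E[\phi(U)\phi(V)]/m$. Write $F_l$ for the $l$-fold composition of $F$. The sparse NNGP kernel is $F_L(x\cdot x')$.

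Let $c_*$ be the smallest fixed point of $F$ in $[0,1]$, and let
$$\gamma=F'(c_*).$$
This slope defines the correlation depth scale of Schoenholz et al. (2017). It equals $1$ for $f=1/2$ and is smaller than $1$ otherwise. Supp. A shows that $f\le\gamma\le n^{o(1)}f$.

### 2.4 Scaling regime and targets

All parameters may depend on $n$, which tends to infinity. Throughout the paper we assume the following, for constants $\delta_0,c_0>0$.

- **(A1)** $n^{\delta_0}\le d\le k$, where $k=fn$.
- **(A2)** Either $L$ is bounded, or $\limsup f<1/2$ and $\log L\le n^{o(1)}$.
- **(A3)** $\mu$ is supported on the unit sphere, and $\mu\{\sqrt d\,|u\cdot x|>s\}\le2e^{-c_0s^2}$ for all unit vectors $u$ and all $s>0$.

We say that $y$ has a *narrow teacher* if there is a function
$$T(x)=\sqrt d\sum_{j=1}^Ma_j(u_j\cdot x)_+,\qquad \|u_j\|=1,\qquad M+\|a\|\le n^{o(1)},$$
with $\mu\{yT<1\}\to0$.

Let $\operatorname{opt}_q(y)$ be the infimum of $\mu\{\operatorname{sign}\pi\ne y\}$ over polynomials $\pi$ of degree at most $q$. We call $y$ *non-polynomial* if $\liminf\operatorname{opt}_q(y)>0$ for every fixed $q$.

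Two examples have both properties (Supp. E). One is $\operatorname{sign}\min(x_1,x_2)$ on the uniform sphere. The other is the parity of $2\lceil\log n\rceil$ coordinates on the uniform cube $\{\pm d^{-1/2}\}^d$, for which $\operatorname{opt}_q\to1/2$.

We write $a\lesssim b$ for $a\le n^{o(1)}b$. The factor is deterministic and does not depend on the layer index or on the points considered. The letters $C$ and $c$, when used in bounds, denote positive constants.

## 3 Results on sparse finite-width networks

### 3.1 Sample complexity

The solution of (1) is $P_*=\min\{P_1,P_2\}$, where
$$P_1=\sqrt{dk}\,\gamma^{-(L-1)/2},\qquad P_2=(dk^L)^{1/(L+1)}.$$
It satisfies $d\le P_*\le k$.

**Theorem 1.** *Assume (A1)–(A3). Fix $\varepsilon>0$ and let $q=\lceil4/\delta_0\rceil$.*

*(a) If $P\le n^{-\varepsilon}P_*$, then $E_g\ge\operatorname{opt}_q(y)-o(1)$ for every target $y$.*

*(b) If $P\ge n^{\varepsilon}P_*$ and $y$ has a narrow teacher, then $E_g\to0$.*

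Thus every non-polynomial target with a narrow teacher has sample complexity $n^{o(1)}P_*$. For the parity example, the error falls from chance level to zero there.

### 3.2 Tradeoff between sparsity and depth

**Corollary 2.** *Fix $L$ and $b\in[0,1]$. Let $n^{\delta_0}\le d\le n^{1-\delta_0}$ and $f=\min\{1/2,(d/n)^b\}$, and assume (A3). Every non-polynomial target with a narrow teacher has sample complexity $d\,(n/d)^{\nu+o(1)}$, where*
$$\nu=\min\Big\{\frac{1+(L-2)b}2,\ \frac{(1-b)L}{L+1}\Big\}.$$
*The dense network ($b=0$) has $\nu=1/2$, and $\nu<1/2$ holds if and only if $L(1-2b)<1$.*

This follows by substituting $\gamma=n^{o(1)}f$ in Theorem 1. With one hidden layer, increasing $b$ always lowers the exponent. With two, the exponent is unchanged up to $b=1/4$ and then falls. With three or more, it first rises to $L/(L+2)$ at $b=1/(L+2)$, and it returns to the dense value only at $b=(L-1)/(2L)$.

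**Table 1.** The exponent $\nu$. Entries below $1/2$ beat the dense network.

| | $b=0$ | $b=1/5$ | $b=1/3$ | $b=1/2$ | $b=1$ |
|---|---|---|---|---|---|
| $L=1$ | 1/2 | 2/5 | 1/3 | 1/4 | 0 |
| $L=2$ | 1/2 | 1/2 | 4/9 | 1/3 | 0 |
| $L=3$ | 1/2 | 3/5 | 1/2 | 3/8 | 0 |
| $L=5$ | 1/2 | 2/3 | 5/9 | 5/12 | 0 |

### 3.3 Very sparse networks keep their advantage at large depth

Since $P_*\le k$, the cost of depth saturates at the number of active neurons. If $f$ is polynomially smaller than $\sqrt{d/n}$, a sparse network of any depth allowed by (A2) beats every dense network of bounded depth on these targets. For $k=d$ the sample complexity is $d^{1+o(1)}$, at any polynomial width.

## 4 Theoretical explanation of the tradeoff

### 4.1 Dynamics of the finite-width kernel over layers

For inputs $x_1,\dots,x_t$, let $G_l$ be the Gram matrix of $x_1^l,\dots,x_t^l$. Functions act on matrices entrywise, so the NNGP matrix is $K_l=F_l(G_0)$. Let $J$ be the all-ones matrix. We write
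$$G\approx_{\alpha,\eta}H\quad\text{if}\quad G\preceq e^\alpha H+\eta I\ \text{ and }\ H\preceq e^\alpha G+\eta I.$$

**Theorem 3.** *Assume (A2). Fix $\varepsilon,C_0>0$ and a sequence $\delta_n\to0$. Consider $2\le t\le n^{-\varepsilon}k$ unit vectors, in any dimension, such that*
$$|x_i\cdot x_j|\le f+\delta_n\ \ (i\ne j),\qquad G_0\preceq C_0fJ+\Lambda_0I,\qquad 1\le\Lambda_0\le n.$$
*Let $\theta=\max\{\gamma,t/k\}$. For large $n$, with prior probability at least $1-Le^{-t}$, every layer $1\le l\le L$ satisfies*
$$G_l\approx_{o(1),\eta_l}K_l,\qquad \eta_l\lesssim\frac tk\big(1+\Lambda_0\theta^{l-1}\big).$$

The proof is in Supp. A–C. One layer creates an additive error of order $t/k$ times the largest eigenvalue of the *centered* Gram matrix. The large eigenvalue due to the mean activity does not enter. Each later layer then multiplies this error by about $\gamma$. This is true although $F'(1)>1$ for $f<1/2$, so that the layer pulls nearby inputs apart.

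Entrywise concentration of deep kernels goes back to Daniely et al. (2016), and Joudaki et al. (2023) give depth-uniform Frobenius bounds for networks with batch normalization. Here we need a comparison of quadratic forms whose failure probability is small enough to survive conditioning on the data.

### 4.2 Generalization theory

#### 4.2.1 Below the threshold

*Proof of Theorem 1(a).* We may assume $\varepsilon<\delta_0$. Let $t=\lfloor n^{-\varepsilon/2}P_*\rfloor$, so that $P=o(t)$ and $\log L=o(t)$. Draw $t$ probe inputs from $\mu$, independently of the weights. Call them *regular* if
$$\max_{i\ne j}|x_i\cdot x_j|\le C\sqrt{\log n/d},\qquad \|G_0\|\le C(1+t/d). \tag{3}$$
By (A3), a union bound and the usual net argument (Vershynin, 2018, Chapter 4), they are regular with probability $1-o(1)$.

Fix regular probes. By Theorem 3 and (1), outside an event of probability $Le^{-t}$ we have $G_L\approx_{o(1),\eta}K_L$ with
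$$\eta\lesssim\frac tk+\frac{t^2\theta^{L-1}}{dk}\le2n^{-\varepsilon/2}.$$
Expand $F_L(c)=\sum_jp_{L,j}c^j$. The coefficients are nonnegative and sum to one. By (3) and the choice of $q$, the entrywise powers satisfy $\sup_{j>q}\|G_0^{\circ j}-I\|\to0$. Hence $\|K_L-\Sigma\|\to0$, where
$$\Sigma=\sum_{j\le q}p_{L,j}G_0^{\circ j}+\sigma^2I,\qquad\sigma^2=\sum_{j>q}p_{L,j}.$$
By Lemma 5(v), $\sigma^2$ is bounded below. Therefore $e^{-\alpha}\Sigma\preceq G_L\preceq e^{\alpha}\Sigma$ for a deterministic $\alpha=o(1)$.

Given the hidden weights, the outputs $(w\cdot x_i^L)_i$ have law $\mathcal N(0,G_L)$. Its density is at most $e^{\alpha t}$ times that of $\mathcal N(0,e^\alpha\Sigma)$. Scaling does not affect signs, so each sign pattern is at most $e^{\alpha t}$ times as likely as under $\mathcal N(0,\Sigma)$.

The law $\mathcal N(0,\Sigma)$ is that of $(\pi(x_i)+\sigma Z_i)_i$. Here $\pi$ is a Gaussian random polynomial of degree at most $q$ with covariance $\sum_{j\le q}p_{L,j}(x\cdot x')^j$, the $Z_i$ are standard normal, and $\pi$, the $Z_i$ and the probes are independent. Now let the probes be random again. Given $\pi$, the events $\operatorname{sign}(\pi(x_i)+\sigma Z_i)\ne y(x_i)$ are independent. Each has probability at least $\operatorname{opt}_q(y)$, as one sees by conditioning on $Z_i$. For fixed $\delta>0$, Hoeffding's inequality gives
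$$\Pr\big(\text{the probes are regular and }g_W\text{ errs on at most }(\operatorname{opt}_q-\delta)t\text{ of them}\big)\le Le^{-t}+e^{\alpha t-2\delta^2t}.$$
For each fixed $W$ with $\operatorname{err}(W)\le\operatorname{opt}_q-2\delta$, this event has probability at least $1/2$. It follows that
$$\Pi\{\operatorname{err}\le\operatorname{opt}_q-2\delta\}\le e^{-ct}.$$
For every training set, $d\Pi_S/d\Pi\le e^{\beta P}=e^{o(t)}$. The posterior mass of this set therefore tends to zero. ∎

The training inputs can be included among the probes in the comparison of $G_L$ with $K_L$. So below the threshold, the last-layer Gram matrix of the training set is $(1\pm o(1))K_L$ as a quadratic form, with high probability under the posterior as well.

#### 4.2.2 Above the threshold

A *construction of cost* $B\ge1$ consists of a law $\tilde\Pi$ on the hidden weights and a vector $v$ depending on those weights, such that
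$$\mathrm{KL}(\tilde\Pi\,\|\,\Pi)\lesssim B,\qquad\|v\|^2\lesssim B,\qquad \Pr_{W\sim\tilde\Pi,\,x\sim\mu}\big(y(x)\,v\cdot x^L\ge\tfrac12\big)\to1.$$
The next lemma is the standard prior-mass argument.

**Lemma 4.** *If a construction of cost $B$ exists and $P\ge n^\varepsilon B$ for a fixed $\varepsilon>0$, then $E_g\to0$.*

*Proof.* Extend $\tilde\Pi$ by drawing $w\sim\mathcal N(v\log n,I)$. The divergence is still $\lesssim B$, and the mean error tends to zero. So $\mathcal A=\{\operatorname{err}\le\delta_n\}$ has $\tilde\Pi(\mathcal A)\ge1/2$ for some $\delta_n\to0$. The inequality $\mathrm{KL}\ge\tilde\Pi(\mathcal A)\log(1/\Pi(\mathcal A))-\log2$ gives $\Pi(\mathcal A)\ge e^{-o(P)}$.

Let $\Delta(W)$ be the number of training mistakes of $g_W$ minus that of $y$. On $\mathcal A$ we have $\mathbb E_S|\Delta|\le\delta_nP$. By Jensen's and Markov's inequalities, $\int e^{-\beta\Delta}d\Pi\ge e^{-o(P)}$ with probability $1-o(1)$.

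On the other hand, $\lambda=(1-p_0)e^{-\beta}+p_0e^\beta$ is smaller than one, and for fixed $\delta>0$,
$$\mathbb E_S\int_{\operatorname{err}>\delta}e^{-\beta\Delta}d\Pi\le\big(1-(1-\lambda)\delta\big)^P.$$
Hence $\Pi_S\{\operatorname{err}>\delta\}\to0$ in probability. ∎

*Proof of Theorem 1(b).* Fix a small $\varepsilon<\delta_0/4$. Supp. D gives three constructions. Each places the teacher's neurons in the first layer.

1. **Relay through dedicated neurons.** A few large weights in each layer pass the features on. For bounded $L$, the cost is $n^\varepsilon P_2$.
2. **Relay through random layers.** All later hidden layers keep their prior law. If $P_1<n^{-\varepsilon}P_2$, the cost is $n^{2\varepsilon}P_1$.
3. **Collapse.** An early layer represents each class by a single active neuron, and the later layers keep their prior law. For $L\ge\lceil1/\varepsilon\rceil+2$, the cost is $n^\varepsilon k$, which is at most $n^{2\varepsilon}P_2$.

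The first and third give cost at most $n^{2\varepsilon}P_2$ at every depth. Together with the second, they give cost at most $n^{3\varepsilon}P_*$. Since $\varepsilon$ is arbitrary, Lemma 4 completes the proof. ∎

## 5 Discussion

For the targets studied here, a tradeoff between sparsity and depth persists when representations are learned, and it changes the exponent of the sample complexity. Moderate sparsity helps shallow networks and harms deep ones, in line with the experiments of Chun and Lee. At finite width there is also a second regime, $f\ll\sqrt{d/n}$, in which the sparse network stays ahead at large depth. Depth never lowers $P_*$, so the gains from depth that they report for dense networks are not visible at this precision for these targets.

Our results have several limits. They concern posterior draws, and do not address training algorithms, exact interpolation or regression. Sparsity is imposed through the bias formula, so the posterior may activate a fraction other than $f$. A rule that activates exactly $k$ neurons would forbid the collapse construction and needs a separate analysis. Dense networks are covered only at bounded depth. Finally, the three constructions attain the optimal exponent, but we do not prove that typical posterior draws have their form.

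## A Properties of the Sparse Kernel Map

All statements are asymptotic, so we may pass to a subsequence along which $f$ converges. Constants may depend on its limit. By (A2) there are three cases:

- (I) $f\to0$;
- (II) $f$ tends to a limit in $(0,1/2)$;
- (III) $f\to1/2$ and $L$ is bounded.

Gaussian tail estimates give $\tau\le\sqrt{2\log n}$ and $\mathbb E\phi(Z)^j\asymp f(1+\tau)^{-j}$ for $j=1,2,4$. Integration by parts gives $m=f-\tau\,\mathbb E\phi(Z)$. With Cauchy–Schwarz, these imply
$$m\le f\lesssim m,\qquad cf\le F(0)\le f. \tag{4}$$

By the Hermite expansion of $\phi$, each $F_l(c)=\sum_jp_{l,j}c^j$ is a probability generating function (Daniely et al., 2016; Liang and Tran-Bach, 2020). As $\phi$ is not a polynomial, $F$ has infinitely many nonzero coefficients. Also $F\ge0$ and $F'(c)=\Pr(U>\tau,V>\tau)/m$ on $[-1,1]$. For $f<1/2$ we have $F'(1)=f/m>1$, so strict convexity gives $c_*<1$ and $\gamma<1$.

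For $0\le c\le1$, comparison with the event $U+V>2\tau$ gives
$$f\le F'(0)\le F'(c)\le e^{-\tau^2/(1+c)}/m.$$
In case I it follows that $F'(c)=f^{1+o(1)}$ whenever $0\le c\to0$. Then $F(2f)<2f$, so $c_*\le2f$ and $\gamma=f^{1+o(1)}$. In case II, $F$ and $F'$ are jointly continuous in $(f,c)$, so $c_*$ and $\gamma$ converge to limits below one. In all cases $c_*\le Cf$ and $f\le\gamma\lesssim f$.

We will also use the elementary bound
$$s^{1-\xi}\le n^{5\xi}(s+n^{-5})\qquad(s\ge0,\ 0<\xi<1). \tag{5}$$

**Lemma 5.** *Let $\delta_n\to0$. There are $r=r_n$ with $\limsup r<1$ and an integer $L_0\le C\log n$ such that, with $D=\lceil5\log n/\log(1/r)\rceil$, the following hold for large $n$ and $0\le l\le L$.*

*(i) If $s_0,\dots,s_l\in[-1,1]$, $|s_0|\le f+\delta_n$ and $|s_{j+1}-F(s_j)|\le\log^{-2}n$ for all $j<l$, then $|s_l|\le r$.*

*(ii) $p_{l,0}\le Cf$, and $\kappa_l:=\sum_{j\le D}jp_{l,j}\lesssim\gamma^l+n^{-5}$.*

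*(iii) If $\gamma^l\ge1/n$, then $p_{l,1}\gtrsim\gamma^l$.*

*(iv) Either $L\le L_0$, or $|F_l(c)-c_*|\le n^{-5}$ for all $|c|\le r$ and $l\ge L_0$.*

*(v) For fixed $q$, the sum $\sum_{j>q}p_{l,j}$ is bounded below uniformly in $l\ge1$.*

*Proof.* In every case $p_{l,0}=F_l(0)\le c_*\le Cf$.

In case III take $L_0=L$. The map $F$ depends continuously on $f$ and satisfies $F(c)<1$ for $c<1$, so (i) holds with a constant $r<1$. Parts (ii) and (iii) follow from $f^l\le p_{l,1}\le\kappa_l\le F'(1)^l$ and $f\le\gamma\le1$.

In case I take $r=\max\{\sqrt f,\sqrt{\delta_n},1/\log n\}$. Then $F(r)\le f+rF'(r)\le r/2$. In case II take a constant $r<1$ above both $1/2$ and $\lim c_*$, so that $r-F(r)$ is bounded below. Since $F$ is nonnegative and increasing, (i) follows in both cases.

Fix $\xi\in(0,1)$. In cases I and II, for large $n$ and all $l$,
$$F_l'(r^\xi)\le C_\xi\gamma^{(1-\xi)l},\qquad F_l'(0)\ge c_\xi\gamma^{(1+\xi)l}. \tag{6}$$
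To see this, apply the chain rule. In case I, $F$ preserves $[0,r^\xi]$ and $F'=\gamma^{1+o(1)}$ on that interval. In case II, the orbits of $0$ and $r^\xi$ move monotonically toward $c_*$. By continuity, they enter the region $\gamma^{1+\xi}\le F'\le\gamma^{1-\xi}$ after a bounded number of steps.

Now $\kappa_l\le r^{-\xi(D-1)}F_l'(r^\xi)\le n^{5\xi}F_l'(r^\xi)$. Since $\xi$ is arbitrary, (5) and (6) give (ii). The second bound in (6) gives (iii). For $|c|\le r$, nonnegativity of the coefficients gives $|F_l(c)-c_*|\le2F_l'(r^{1/2})$. As $\limsup\gamma<1$, this proves (iv).

For (v), write $F_l=\sum_ip_{l-1,i}F^i$. The ordinary power $F^i$ generates a sum of $i$ independent nonnegative variables, each generated by $F$. Hence
$$\sum_{j>q}p_{l,j}\ge(1-F_{l-1}(0))\sum_{j>q}p_{1,j}\ge(1-r)\sum_{j>q}p_{1,j}.$$
In cases II and III the last sum has a positive limit. In case I it tends to one, because $p_{1,j}\le\mathbb E[\mathrm{He}_j(Z)^2\mathbf 1_{Z>\tau}]\to0$ for each normalized Hermite polynomial $\mathrm{He}_j$. ∎

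## B Concentration in a Single Layer

Write $\rho=t/k$, $\alpha=\log^{-3}n$ and $\|v\|_H=(v^\top Hv)^{1/2}$.

**Lemma 6.** *Let $2\le t\le n^{-\varepsilon}k$. Let $x_1,\dots,x_t$ be unit vectors with $|x_i\cdot x_j|\le r$ for $i\ne j$, whose Gram matrix satisfies $G\preceq CfJ+\Lambda I$ with $\Lambda\ge1$. Let $G'$ be their Gram matrix after one layer $W$ drawn from the prior, and let $\zeta_i=\|\phi(Wx_i)\|^2/(nm)-1$. With probability at least $1-e^{-t}$,*
$$\max_i|\zeta_i|+\max_{i,j}|G'_{ij}-F(G_{ij})|\lesssim\sqrt\rho,\qquad G'\approx_{\alpha,\eta}F(G)\ \text{ with }\ \eta\lesssim\rho\Lambda.$$

*Proof.* Here $w$ denotes one row of $W$.

*Step 1: one neuron.* Let $\psi$ be $\phi$ or $\phi^2$, let $v\perp\mathbf1$ be a unit vector, and put $X=\sum_iv_i\psi(w\cdot x_i)$. Then $\mathbb EX=0$. We claim that
$$\|X\|_p\le C\sqrt{p\Lambda}\,\|\psi'(Z)\|_p\qquad(p\ge2). \tag{7}$$

Write the mean of the points as $\bar x=e\cos\vartheta$ with $e$ a unit vector. Then $\cos^2\vartheta\le(1+r)/2$. Write $x_i=e\cos\vartheta_i+x_i^\perp$ with $x_i^\perp\perp e$, all angles being in $[0,\pi]$. For any $u\in\mathbb R^t$ with mean $\bar u$,
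$$\Big\|\sum_iu_i(x_i-\bar x)\Big\|^2=\|u-\bar u\mathbf1\|_G^2\le\Lambda\|u\|^2.$$
Project on $e^\perp$ and on $e$. Since $|\cos\vartheta|$ is bounded away from one, this gives
$$\Big\|\sum_iu_ix_i^\perp\Big\|^2\le\Lambda\|u\|^2,\qquad\sum_i(\vartheta_i-\vartheta)^2\le C\sum_i(\cos\vartheta_i-\cos\vartheta)^2\le C\Lambda.$$

Condition on $z=w\cdot e$. The gradient of $X$ in the other coordinates has squared norm at most $\Lambda\sum_iv_i^2\psi'(w\cdot x_i)^2$. For a function $Y$ of a standard Gaussian vector, $\|Y-\mathbb EY\|_p\le C\sqrt p\,\big\|\,|\nabla Y|\,\big\|_p$ (Pisier, 1986). Together with Minkowski's inequality, this bounds $\|X-\mathbb E[X|z]\|_p$ by the right side of (7).

For the conditional mean, let $U_s=z\cos s+Z\sin s$ with $Z$ independent of $z$. Since $\sum_iv_i=0$,
$$\mathbb E[X|z]=\sum_iv_i\,\mathbb E_Z\big[\psi(U_{\vartheta_i})-\psi(U_\vartheta)\big].$$
The variables $U_s$ and $\partial_sU_s$ are independent standard normals. Integrating in $s$ gives
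$$\|\psi(U_{\vartheta_i})-\psi(U_\vartheta)\|_p\le C\sqrt p\,|\vartheta_i-\vartheta|\,\|\psi'(Z)\|_p.$$
Summing over $i$ with Cauchy–Schwarz proves (7).

For arbitrary $v$, let $X_v=\sum_iv_i\phi(w\cdot x_i)$, so that $\mathbb EX_v^2=m\|v\|_{F(G)}^2$. Define the norm
$$N(v)=\sqrt\Lambda\,\|v\|+\sqrt f\,|\mathbf1\cdot v|.$$
The variable $X_{\mathbf1/t}$ has mean at most $\sqrt f$ and is $(Cf+\Lambda/t)^{1/2}$-Lipschitz in $w$. Also $\|\mathbf1/t\|_{F(G)}\le1$. Split $v$ into a multiple of $\mathbf1$ and a part orthogonal to it. Then (7), (4) and $\mathbb E\phi'(Z)^2=f$ give
$$\|X_v\|_p\le C\sqrt p\,N(v),\qquad\|v\|_{F(G)}\lesssim\sqrt\Lambda\,\|v\|+|\mathbf1\cdot v|. \tag{8}$$

*Step 2: a Bernstein bound.* Suppose $\|Y\|_p\le sp$ for all $p\ge1$, and let $R=Cs\log n$. Splitting at $|Y|=R$ and using Cauchy–Schwarz on the tail gives, for integers $p\ge2$,
$$\mathbb E|Y|^p\le R^{p-2}\,\mathbb EY^2+p!(Cs)^p/n,\qquad \mathbb EY^2\le R\,\mathbb E|Y|+Cs^2/n. \tag{9}$$
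Bernstein's inequality under moment conditions (Boucheron et al., 2013, Theorem 2.10) now applies to $n$ independent copies of $Y$. For $\lambda\ge1$, with probability at least $1-2e^{-\lambda}$,
$$\Big|\sum_{j=1}^n(Y_j-\mathbb EY)\Big|\le C\big(\sqrt{n\lambda\,\mathbb EY^2}+s\lambda\log n\big). \tag{10}$$
We take $\lambda=4t\log n$. Below, (10) is used at most $(3n)^t+5^t+t^2$ times, so the total failure probability is at most $e^{-t}$.

*Step 3: the layer before normalization.* Let $\Phi$ have columns $\phi(Wx_i)/\sqrt{nm}$. Apply (10) to $Y=X_v^2$ with $s=CN(v)^2$. By (9), the deviation is at most $C(\sqrt{E\,n\mathbb EY}+E)$, where $E=s\lambda\log n$. The square roots of $\sum_jY_j$ and $n\mathbb EY$ therefore differ by at most $C\sqrt E$. That is,
$$\big|\,\|\Phi v\|-\|v\|_{F(G)}\big|\lesssim\sqrt\rho\,N(v). \tag{11}$$
Impose this on a $1/n$-net of $\{N(v)=1\}$ in the norm $N$. Since $\|v\|_{F(G)}\le\sqrt t\,N(v)$, the net also gives $\|\Phi v\|\le C\sqrt t\,N(v)$ for all $v$. Passing from the net to the whole sphere adds at most $C\sqrt t/n\le\sqrt\rho$. So (11) holds for all $v$.

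*Step 4: normalization.* Apply (10) to $Y=\phi(w\cdot x_i)\phi(w\cdot x_j)$, with $s=C$ and $\mathbb EY^2\le Cf$. Every entry of $\Phi^\top\Phi-F(G)$ is then $\lesssim\sqrt\rho$ in absolute value, which proves the first assertion.

Next apply (10) to $X$ with $\psi=\phi^2$. By (7) we may take $s=C\sqrt\Lambda$, and $\mathbb EX^2\le Cf\Lambda$. The sum of the $n$ copies is $nm\,v\cdot\zeta$. A $1/2$-net of the unit sphere of $\mathbf1^\perp$ gives $\|\zeta-\bar\zeta\mathbf1\|\lesssim\sqrt{\rho\Lambda}$. Therefore
$$(1+\zeta_i)^{-1/2}=(1+\bar\zeta)^{-1/2}+\omega_i,\qquad\|\omega\|_\infty\lesssim\sqrt\rho,\qquad\|\omega\|\lesssim\sqrt{\rho\Lambda}.$$
With $v'=(\omega_iv_i)_i$, we have $\|v\|_{G'}=\|(1+\bar\zeta)^{-1/2}\Phi v+\Phi v'\|$. By (8) and (11),
$$\|\Phi v'\|\lesssim\sqrt\Lambda\,\|v'\|+|\mathbf1\cdot v'|\lesssim\sqrt{\rho\Lambda}\,\|v\|.$$
Finally $F(G)\succeq F(0)J\succeq cfJ$, so $\sqrt f\,|\mathbf1\cdot v|\le C\|v\|_{F(G)}$. Altogether,
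$$\big|\,\|v\|_{G'}-\|v\|_{F(G)}\big|\lesssim\sqrt\rho\,\|v\|_{F(G)}+\sqrt{\rho\Lambda}\,\|v\|.$$
Since $\rho\le n^{-\varepsilon}$, the second assertion follows from $(a+b)^2\le(1+\alpha/2)a^2+(1+2/\alpha)b^2$. ∎

## C Propagation of the Error over Layers

**Lemma 7.** *Let $G,H$ be positive semidefinite matrices of size $t\le n$, with unit diagonal and off-diagonal entries in $[-r,r]$. If $G\approx_{\alpha,\eta}H$, then*
$$F_l(G)\approx_{\alpha D,\ 2\kappa_l\eta+2n^{-4}}F_l(H).$$

*Proof.* The entrywise product with a positive semidefinite matrix preserves the order $\preceq$. The entrywise product of $I$ with a matrix of unit diagonal is $I$. Induction therefore gives
$$G^{\circ j}\preceq e^{j\alpha}H^{\circ j}+je^{(j-1)\alpha}\eta I.$$
We use this for $j\le D$, where $\alpha D=o(1)$. For $j>D$, both $G^{\circ j}$ and $H^{\circ j}$ are within $tr^D\le n^{-4}$ of $I$ in operator norm. Sum with weights $p_{l,j}$, and then exchange $G$ and $H$. ∎

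*Proof of Theorem 3.* We first bound $K_l$. As in Step 1 above, $\|v\|_{G_0}\le\|\bar x\|\,|\mathbf1\cdot v|+\sqrt{\Lambda_0}\|v\|$, with $\|\bar x\|$ bounded away from one. Hence $G_0\preceq J+C\Lambda_0I$. With the hypothesis, this gives $G_0\preceq sJ+C\Lambda_0I$ for $s=\min\{1,C_0f\}$. The induction in Lemma 7 then yields $G_0^{\circ j}\preceq sJ+Cj\Lambda_0I$ for $j\ge1$. Treating $j>D$ as before, we obtain
$$K_l\preceq CfJ+(2+C\kappa_l\Lambda_0)I. \tag{12}$$

Fix a constant $C_1$ that is at least $C_0$ and at least twice the constant in (12). Let $A=n^{o(1)}$ be large enough to absorb the factors from Lemma 5(ii) and from Lemma 6 with this constant. Put $\tilde\theta=\gamma+2A\rho$. We show by induction that, if the event of Lemma 6 occurs in each of the first $l$ layers, then
$$\max_{i\ne j}|(G_l)_{ij}|\le r,\qquad G_l\preceq C_1fJ+\tilde\Lambda_lI,\quad\text{where }\tilde\Lambda_l=2A(1+\tilde\theta^l\Lambda_0). \tag{13}$$
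Lemma 6 then applies to the next layer, conditionally on the earlier ones. The total failure probability is thus at most $Le^{-t}$.

The entrywise bound follows from Lemma 5(i), which also covers the matrices $F(G_j)$. For the other bound, let $l'=\max\{0,l-L_0\}$ and consider
$$H_j=F_{l-j}(G_j),\qquad l'\le j\le l.$$
We have $H_l=G_l$. Also $\|H_{l'}-K_l\|\le2n^{-4}$, trivially if $l'=0$ and by Lemma 5(iv) otherwise. The matrices $H_{j+1}$ and $H_j$ are the images of $G_{j+1}$ and $F(G_j)$ under $F_{l-j-1}$, so Lemmas 6 and 7 compare them. Chaining these comparisons, and using $\alpha DL_0=o(1)$, gives $G_l\approx_{o(1),\eta_l}K_l$ with
$$\eta_l\le A\rho\sum_{j=l'}^{l-1}\gamma^{l-1-j}\tilde\Lambda_j+n^{-3}. \tag{14}$$
The terms $n^{-5}$ from Lemma 5(ii) are included in $n^{-3}$, because $\tilde\Lambda_j\lesssim n$.

Now $\sum_{j<l}\gamma^{l-1-j}\tilde\theta^j\le\tilde\theta^l/(2A\rho)$ and $A\rho L_0\to0$. Hence $\eta_l\le A(1+\tilde\theta^l\Lambda_0)$. Together with (12) and $G_l\preceq2K_l+\eta_lI$, this proves (13).

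The sum in (14) has at most $L_0$ terms, so also $\eta_l\lesssim\rho(1+\tilde\theta^{l-1}\Lambda_0)$. It remains to replace $\tilde\theta$ by $\theta$. If $\theta\ge n^{-\varepsilon/2}$, then $\tilde\theta\le(1+o(1))\theta$. Otherwise $\tilde\theta\le n^{o(1)}\theta\le\theta^{1-o(1)}$. In cases I and II we have $\limsup\theta<1$, so $\tilde\theta\le\theta^{1-o(1)}$ either way. Then (5) gives $\tilde\theta^l\lesssim\theta^l+n^{-5}$, uniformly in $l$. In case III the same holds because $L$ is bounded. Since $\Lambda_0\le n$, the theorem follows. We have also shown that (13) holds with $\tilde\Lambda_l\lesssim1+\theta^l\Lambda_0$. ∎

## D Derivation of the Three Constructions

Let $z_0=((u_j\cdot x)_+)_{j\le M}$, so that $T(x)=\sqrt d\,a\cdot z_0$. For $l\ge1$, let $z_l$ consist of the first $M$ coordinates of $x^l$. We identify $a$ with $(a,0)\in\mathbb R^n$. By (A3) and the teacher condition, with probability $1-o(1)$,
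$$d^{-1/2}\lesssim\|z_0\|\lesssim d^{-1/2},\qquad y(x)\,a\cdot z_0/\|z_0\|\gtrsim1. \tag{15}$$
All estimates below hold with probability $1-o(1)$.

### D.1 Relay through dedicated neurons

Let $\ell$ be bounded, and let $B\ge n^\varepsilon(dk^\ell)^{1/(\ell+1)}$. Then $(B/d)(B/k)^l\ge n^\varepsilon$ for $0\le l\le\ell$, since this holds at both ends of the range.

For $j\le M$, shift the mean of row $j$ of $W^1$ by $\sqrt B\,u_j$. For $2\le l\le\ell$, shift the mean of $W^l_{jj}$ by $\sqrt B$. The divergence from the prior is $M\ell B/2\lesssim B$.

Let $N_l=\|\phi(W^lx^{l-1})\|$. We have $|\phi(s+s')-s_+|\le|s'|+\tau$, and the activities of the unshifted neurons have norm at most $C\sqrt k$ by Chebyshev's inequality. Therefore
$$\|N_lz_l-\sqrt B\,z_{l-1}\|\lesssim1,\qquad N_l\le\|N_lz_l\|+C\sqrt k. \tag{16}$$
Suppose that $B\|z_{l-1}\|^2\gtrsim n^\varepsilon$. By (16), the directions of $z_l$ and $z_{l-1}$ differ by $\lesssim n^{-\varepsilon/2}$, and $\|z_l\|\ge c\min\{1,\sqrt{B/k}\,\|z_{l-1}\|\}$. Starting from (15), induction gives, for $l\le\ell$,
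$$\|z_l\|^2\gtrsim\min\{1,(B/k)^l/d\},\qquad B\|z_l\|^2\gtrsim n^\varepsilon,\qquad y(x)\,a\cdot z_l\gtrsim\|z_l\|. \tag{17}$$
For bounded $L$, take $\ell=L$, $B=n^\varepsilon P_2$ and $v=\sqrt B\,a$. Then $y(x)\,v\cdot x^L\gtrsim n^{\varepsilon/2}$, so this is a construction of cost $B$.

### D.2 Relay through random layers

Assume $P_1<n^{-\varepsilon}P_2$. Then $L\ge2$. The identity $P_1^2\gamma^{L-1}=dk=P_2^2(P_2/k)^{L-1}$ gives $P_1<\gamma k$ and $\gamma^{L-1}\ge1/n$. Put
$$B=n^{2\varepsilon}P_1,\qquad t=\lfloor n^{-\varepsilon}P_1\rfloor.$$
Then $n^{2\varepsilon}d\le B\le n^\varepsilon k$ and $t/k\le n^{-\varepsilon}\gamma$. Shift the first layer as in D.1, and leave the others unchanged. Draw $t$ independent probes from $\mu$. They satisfy (3).

*The first layer.* Without the shift, Lemma 6 and (13) apply to this layer. The activity norms are $(1+o(1))\sqrt{nm}$, the overlaps are at most $f+o(1)$, and (13) holds with $\tilde\Lambda_1\lesssim1+\gamma t/d$.

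The shift changes each activity vector by $\lesssim\sqrt{B/d}$. It therefore changes each $x_i^1$ by $\lesssim\sqrt{B/(dk)}\le n^{-\delta_0/4}$. So the bounds on norms and overlaps remain true after the shift, and
$$G_1\preceq CfJ+\Lambda I,\qquad\Lambda\lesssim1+\frac{\gamma t}d+\frac{tB}{dk}.$$

Let $v_1=\sqrt{nmd/B}\,a$ and $h_i=v_1\cdot x_i^1$. The first bound in (16) holds for all probes, by a union bound. Hence $h_i=(1+o(1))(T(x_i)+o(1))$, and $y(x_i)h_i\ge3/4$ for all but $o(t)$ probes. By Cauchy–Schwarz, $hh^\top\preceq\|v_1\|^2G_1$.

*The other layers.* Apply Theorem 3 to the remaining $L-1$ layers, starting from $G_1$. It gives
$$p_{L-1,1}\,G_1\preceq F_{L-1}(G_1)\preceq2G_L+\eta I,$$
where
$$\eta\lesssim\frac tk\big(1+\Lambda\gamma^{L-2}\big)\lesssim\frac tk+\frac{t^2}{P_1^2}+\frac t{\gamma k}\cdot\frac{tB}{P_1^2}\le3.$$
By Lemma 5(iii),
$$hh^\top\preceq R\,(2G_L+\eta I),\qquad R=\frac{\|v_1\|^2}{p_{L-1,1}}\lesssim\frac{P_1^2}B\lesssim n^{-\varepsilon}t.$$
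If $hh^\top\preceq R\,QQ^\top$, then $h=Qu$ for some $u$ with $\|u\|^2\le R$. Apply this with $Q=[\sqrt2X,\sqrt\eta I]$, where $X$ has rows $x_i^L$. We obtain a vector $v$ with
$$\|v\|^2\le2R,\qquad\sum_i(v\cdot x_i^L-h_i)^2\le R\eta=o(t).$$
Thus $y(x_i)\,v\cdot x_i^L\ge2/3$ for all but $o(t)$ probes.

*From the probes to $\mu$.* Consider the ramp loss that equals $1$ for margins below $1/2$ and $0$ for margins above $2/3$. The hidden weights are independent of the probes, and $\|x^L\|\le1$. The Rademacher bound for linear predictors (Bartlett and Mendelson, 2002) shows that the expected supremum of population loss minus empirical loss, over $\|v\|^2\le2R$, is at most $C\sqrt{(R+1)/t}=o(1)$.

So, with probability $1-o(1)$ over the hidden weights, this ball contains a vector of population loss $o(1)$. Choose $v$ as a near-minimizer of that loss in a countable dense subset of the ball. Since $R\le B$, this is a construction of cost $B$.

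### D.3 Collapse

Let $\ell=\lceil1/\varepsilon\rceil$, $L\ge\ell+2$ and $B=n^\varepsilon k$. Use D.1 in the first $\ell$ layers. Since $(B/k)^\ell\ge d$, (17) gives $y(x)\,a\cdot z_\ell\gtrsim1$.

In layer $\ell+1$, shift rows $1$ and $2$ by $\sqrt B\,a$ and $-\sqrt B\,a$. Let $\iota=1$ if $y(x)=1$, and $\iota=2$ otherwise. Neuron $\iota$ has activity $\gtrsim\sqrt B$, and the other activities have norm at most $C\sqrt k$. Hence $\|x^{\ell+1}-e_\iota\|\le n^{-\varepsilon/3}$, where $e_\iota$ is a coordinate vector.

In layer $\ell+2$, condition the first two columns on the following event:

- $W_{11}$ and $W_{22}$ are at least $\tau+1$;
- every other entry of these columns is at most $\tau-n^{-\varepsilon/4}$.

Since $\Pr(Z>\tau-n^{-\varepsilon/4})=(1+o(1))f$, the event has probability at least $e^{-Ck}$. The conditioning therefore adds at most $Ck$ to the divergence.

The conditioned entries are all $O(\sqrt{\log n})$, and the other columns are Gaussian and independent of $x^{\ell+1}$. So
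$$\|W^{\ell+2}(x^{\ell+1}-e_\iota)\|_\infty\le Cn^{-\varepsilon/3}\sqrt{\log n}<n^{-\varepsilon/4}.$$
Only neuron $\iota$ is active, and $x^{\ell+2}=e_\iota$ exactly.

Draw the remaining layers from the prior. Apply (13) to the $t=\lceil\sqrt k\rceil$ vectors $e_1,\dots,e_t$. With probability at least $1-Le^{-t}=1-o(1)$, the final images $x_+,x_-$ of $e_1,e_2$ are unit vectors with $x_+\cdot x_-\le r$. On this event take $v=(x_+-x_-)/(1-x_+\cdot x_-)$, and otherwise take $v=0$. Then $\|v\|\le C$, and $v\cdot x_\pm=\pm1$ on the event. This is a construction of cost $B$.

## E The Two Example Targets

Both input distributions satisfy (A3).

**Intersection of two halfspaces.** We have $\min(x_1,x_2)=(x_1)_+-(-x_1)_+-(x_1-x_2)_+$. Hence $T=\sqrt d\,(\log n)\min(x_1,x_2)$ is a narrow teacher.

The lower bound on $\operatorname{opt}_q$ adapts an argument of Minsky and Papert (1969). Condition on the direction of $(x_3,\dots,x_d)$, and use stereographic coordinates $s\in\mathbb R^2$ on the resulting hemisphere, so that $(x_1,x_2)=2s/(1+\|s\|^2)$. A polynomial of degree $q$ in $x$ has the sign of a polynomial of degree at most $2q$ in $s$. The target is $\operatorname{sign}\min(s_1,s_2)$, and $2\sqrt d\,s$ tends to $\mathcal N(0,I_2)$ in total variation.

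Suppose that $\liminf\operatorname{opt}_q=0$. By normalizing coefficients and passing to a limit, we get a nonzero polynomial $\pi$ on $\mathbb R^2$ that has the sign of $\min(s_1,s_2)$ almost everywhere. Write $\pi=s_1^j\tilde\pi$ with $\tilde\pi(0,\cdot)\not\equiv0$. The sign changes across $s_1=0$ when $s_2>0$, so $j$ is odd. It does not change when $s_2<0$, so $j$ is even. This is a contradiction.

**Parity.** Let $s=2\lceil\log n\rceil$, $z=\sqrt d\,x$, $y=z_1\cdots z_s$ and $S=z_2+\dots+z_s$. On $\{z_1=1\}$, the target is a function of $S$. Piecewise linear interpolation writes it as $\sum_jb_j|S-j|$, where $j$ runs over the $s$ possible values of $S$ and $|b_j|\le Cs$. The function $T=\sum_jb_j|S-jz_1|$ and the target are both even in $z$, so they agree on the whole cube. Each absolute value is a sum of two ReLUs, so $T$ is a narrow teacher.

The sign of a polynomial of degree $q$ disagrees with parity on at least $\sum_{j\le(s-q-1)/2}\binom sj$ points of $\{\pm1\}^s$ (Aspnes et al., 1994). Fixing the other coordinates gives $\operatorname{opt}_q\ge1/2-C(q+1)/\sqrt s$. A constant classifier has error $1/2$, so $\operatorname{opt}_q\to1/2$.
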